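# Universality in unitary-invariant random-matrix models: How often it fails near the soft edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hermitian random matrices with weight $\exp(-2\,\mathrm{Tr}\,V)$, where the confinement potential $V$ need not be smooth. If $V$ is even and $\varepsilon V'(\varepsilon)$ increases to infinity, we bound the number of matrix sizes up to $N$ at which the edge kernel is not close to the Airy kernel. For even convex $V$ with $V'(2\varepsilon)=O(V'(\varepsilon))$ this number is $O(N^{2/3})$, and the exponent is sharp. For a general even convex $V$, the Airy law holds along a set of sizes of density one if and only if $D_NV'(D_N)=o(N^2)$, where $D_N$ is the endpoint of the spectrum. Without symmetry or monotonicity, if $V'$ has locally finite $p$-variation with $p<2$, the potential $NV/t$ gives the Airy law on the scale $N^{-2/3}$ for almost every $t>0$. This is false for $p=2$.

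## I. Introduction

A unitary-invariant ensemble of $N\times N$ Hermitian matrices has the density
$$P[\mathbf H]=\mathcal Z_N^{-1}\exp\{-2\,\mathrm{Tr}\,V(\mathbf H)\}.\tag{1}$$
Throughout, $V:\mathbb R\to\mathbb R$ is continuous and $V(\varepsilon)/\log|\varepsilon|\to\infty$. Let $P_n$ be the orthonormal polynomials for $e^{-2V}$ and put $\psi_n=P_ne^{-V}$. The correlation functions are determinants of the kernel
$$K_N(\varepsilon,\varepsilon')=\sum_{n<N}\psi_n(\varepsilon)\psi_n(\varepsilon').\tag{2}$$
In the bulk, the sine-kernel limit is known under very weak hypotheses [2–4]. At the upper edge one expects the kernel of the Gaussian ensemble [5],
$$K_{\rm Ai}(s,s')=\frac{\mathrm{Ai}(s)\mathrm{Ai}'(s')-\mathrm{Ai}'(s)\mathrm{Ai}(s')}{s-s'}=\int_0^\infty \mathrm{Ai}(s+t)\mathrm{Ai}(s'+t)\,dt.\tag{3}$$

Kanzieper and Freilikher [1] derived Eq. (3) for quartic and sextic potentials. They suggested that it holds for any sufficiently strong monotone confinement. Airy asymptotics have since been proved for polynomial and regular analytic potentials [6], for $|\varepsilon|^\mu$ [7], and for regular potentials $NV$ with two Lipschitz derivatives [8] or, for all $\beta\ge1$, four derivatives [9]. For more general weights, Levin and Lubinsky [10] reduced the question to asymptotics on the diagonal. Regularity of the equilibrium measure is known to be generic for analytic [11] and $C^{2,\alpha}$ [12] potentials.

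We ask what is true when neither smoothness of $V$ nor regularity of the equilibrium measure is assumed. It turns out that the Airy law can fail for infinitely many $N$, even for convex $V$ of quadratic growth. The failures can, however, be counted.

Call the size $N$ *$\gamma$-regular* if there are $E\in\mathbb R$ and $\Delta>0$ such that
$$\begin{gathered}|\Delta K_N(E+\Delta s,E+\Delta s')-K_{\rm Ai}(s,s')|\le\gamma\qquad(|s|,|s'|\le1/\gamma),\\ \int_E^\infty K_N(\varepsilon,\varepsilon)\,d\varepsilon\le\int_0^\infty K_{\rm Ai}(s,s)\,ds+\gamma .\end{gathered}\tag{4}$$
A sequence of ensembles *obeys the Airy law* if (4) holds with $\gamma\to0$. The second condition prevents eigenvalues from escaping to the right, so the scaled largest eigenvalue then has the Tracy–Widom limit. Let $\mathcal E_\gamma(N)$ be the number of sizes $n\le N$ that are not $\gamma$-regular.

We call $V$ *monotone* if
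$$V(\varepsilon)=\int_0^{|\varepsilon|}U(y)\,\frac{dy}{y}$$
with $U\ge0$ nondecreasing, left-continuous and unbounded. Thus $U=\varepsilon V'$. This standard condition [13] is stronger than asking $V$ to increase on $(0,\infty)$. It holds for every even convex potential with $V(0)=0$. The endpoint $D_N$ of the spectrum is defined by $\mathsf N(D_N)=N$, where
$$\mathsf N(D)=\frac2\pi\int_0^D\frac{U(y)\,dy}{\sqrt{D^2-y^2}}=\frac2\pi\int_{y<D}\arccos\frac yD\;dU(y).\tag{5}$$

**Theorem 1.** *For each $\gamma>0$ there is a constant $C_\gamma$ such that, for every monotone $V$ and every $N$,*
$$\mathcal E_\gamma(N)\le C_\gamma\,[\,N\,U(D_N)\,\ell_N]^{1/3},\qquad \ell_N=1+\log(D_N/D_1).\tag{6}$$
*If $V$ is also convex, the factor $\ell_N$ can be omitted.*

**Theorem 2.** *Let $V$ be monotone.*

*(a) Suppose $U(2\varepsilon)=O(U(\varepsilon))$ at infinity. If $V/\log^2\varepsilon\to\infty$, the Airy law holds along a set of sizes of density one. If $V$ is convex, then $\mathcal E_\gamma(N)=O(N^{2/3})$. For small $\gamma$ this order is attained by a convex $V$ with $V'(\varepsilon)\asymp\varepsilon$.*

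*(b) If $V$ is convex, the Airy law holds along a set of upper density one. It holds along a set of density one if and only if $U(D_N)=o(N^2)$.*

*(c) Put $\upsilon(u)=\frac{d^2}{du^2}V(e^u)$. The Airy law holds along all sizes if $\upsilon$ is eventually $C^1$, with $\upsilon\to\infty$ and $(\upsilon^{-1/2})'\to0$. It also holds along all sizes if $V$ is convex and eventually $C^2$, with $VV''=O(V'^2)$. It holds along no sequence if $U(e\varepsilon)-U(\varepsilon)$ is bounded.*

Part (c) covers the even weights on $\mathbb R$ in the class $\mathcal F(C^2)$ of [14], including potentials that grow faster than any polynomial. It also shows that $V=(\log_+|\varepsilon|)^\mu$, $\mu>1$, obeys the Airy law exactly when $\mu>2$. The special role of $\log^2$ confinement is known from [15].

For the last theorem, recall that the $p$-variation of $f$ on an interval is $\sup(\sum|f(x_{i+1})-f(x_i)|^p)^{1/p}$, the supremum being over increasing sequences $x_i$.

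**Theorem 3.** *Let $V$ be the integral of a function $V'$ of locally finite $p$-variation, $1\le p<2$.*

*(a) For almost every $t>0$, the $N\times N$ ensembles with potential $NV/t$ obey the Airy law. Here $E$ is the upper endpoint of the equilibrium measure and $\Delta=a(t)N^{-2/3}$, with $0<a(t)<\infty$.*

*(b) Suppose that, for some $\mu\ge1$ and $c>0$, $V\ge c|\varepsilon|^\mu-C$ and the $p$-variation of $V'$ on $[-x,x]$ is $O(x^{\mu-1})$. Then the fixed potential $V$ obeys the Airy law along a set of sizes of density one.*

*(c) For $p=2$ there is a potential for which the conclusion of (a) fails at every $t$.*

Part (a) applies to every convex potential and to every $C^2$ potential. The spectrum may have infinitely many bands.

The proofs use several known ideas: normal families of reproducing kernels [3,10], discretization of potentials [16], the sampling basis of the Airy space [17], the growth of equilibrium measures with their mass [18], and the quadratic equation for the Stieltjes transform [19]. Section II gives conditions for and against the Airy law. Sections III and IV determine how often they are met. The letters $c,C$ denote positive constants that may change from line to line.

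## II. Scaling limit for a general weight

All objects in this section depend on a suppressed index $k\to\infty$. Let $\sigma$ be a finite measure on $(-\infty,0]$ with mass $|\sigma|$, and put
$$\varphi(z)=\int\log(1-z/v)\,d\sigma(v),\qquad\phi=\operatorname{Re}\varphi,\qquad\langle z\rangle=2+|z|.$$
Assume that $\phi(z)-|\sigma|\log|z|$ is bounded near infinity for each $k$. Given a function $\theta\ge0$, suppose the functions $Qe^{-\phi}\sqrt\theta$, with $Q$ a polynomial of degree at most $n$, lie in $L^2(\mathbb R)$. Let $\mathcal K$ be the kernel of the orthogonal projection onto them. Consider the following conditions, with $A$ independent of $k$.

* **(H1)** We have $||\sigma|-n|\le A$. For $R\ge1$ and intervals $I\subset[-R,0]$, $\sigma([-R,0])\le AR^{3/2}$ and $\sigma(I)\le AR^A|I|^{1/2}$. Also $\lim_{R\to\infty}\liminf_k\sigma([-R,0])=\infty$.
* **(H2)** We have $\theta(x)\le\langle x\rangle^A$. For $x\in\operatorname{supp}\sigma$, $\theta\ge\langle x\rangle^{-A}$ on $[x-\langle x\rangle^{-A},x]$. Also $\limsup_k\int_0^\infty x^M\theta\,dx<\infty$ for every $M\ge0$.
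* **(H3)** The measure $\sigma$ tends vaguely to $\pi^{-1}|x|^{1/2}dx$ on $(-\infty,0]$, and $\theta\to\exp(-\frac43x_+^{3/2})$ locally uniformly.

**Proposition 4.** *Under (H1) and (H2), for large $k$,*
$$\mathcal K(x,x)\le C\langle x\rangle^C\theta(x),\qquad\int_{-C}^0\mathcal K(x,x)\,dx\ge c.\tag{7}$$
*If (H3) also holds, then $\mathcal K\to K_{\rm Ai}$ locally uniformly and $\int_0^\infty\mathcal K(x,x)\,dx\to\int_0^\infty K_{\rm Ai}(x,x)\,dx$.*

*Proof.* We may pass to subsequences freely.

*Step 1: normalization.* Put $\lambda=\varphi'(1)+1$ and $\tilde\phi=\phi-\lambda\operatorname{Re}z$. Then $\tilde\phi(0)=0$, and (H1) gives
$$|\tilde\phi(z)-\tilde\phi(z')|\le CR^C|z-z'|^{1/2}\qquad(|z|,|z'|\le R,\ R\ge1).\tag{8}$$
Indeed, the bound on $\sigma(I)$ controls the part $|v|\le2R$ of the integral. The remaining part has gradient $O(R\int_{|v|>2R}v^{-2}d\sigma)$.

If $\sigma$ converges as in (H3), then $\varphi'(z)-\lambda\to-\sqrt z$ off the negative axis. By (8), $\tilde\phi\to-\frac23\operatorname{Re}z^{3/2}$ locally uniformly in $\mathbb C$. Under (H3) it follows that $e^{-\tilde\phi}\sqrt\theta\to1$ locally uniformly on $\mathbb R$.

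We work in the space $\mathcal H$ of functions $f=Qe^{-\lambda z}$, with $\|f\|^2=\int|f|^2e^{-2\tilde\phi}\theta\,dx$.

*Step 2: trial functions.* Let $a_j$ be the zeros of $\mathrm{Ai}$, so that $s_j=\frac2{3\pi}|a_j|^{3/2}=j+O(1)$. For $s_j<|\sigma|$, let $v_j$ be the largest point with $\sigma([v_j,0])=s_j$. By (H1), each $v_j$ stays in a compact subset of $(-\infty,0)$, and we may assume that it converges.

Put $q(z)=\prod(1-z/v_j)$ and $H(x)=\#\{j:|v_j|\le x\}-\sigma([-x,0])$. Then $|H(x)|\le C\min(1,\sqrt x)$, and integration by parts gives
$$\log q(z)-\varphi(z)=\int_0^\infty\frac{zH(x)\,dx}{x(x+z)}.\tag{9}$$
For $\operatorname{Im}z\ge0$ put $z'=z+i\langle z\rangle^{-C}$ with $C$ large. Then $|q(z)|\le|q(z')|$, the difference $\phi(z')-\phi(z)$ is bounded by (8), and (9) at $z'$ is $O(\log\langle z\rangle)$. Hence $|q|e^{-\phi}\le\langle z\rangle^C$ on $\mathbb C$.

Along a subsequence, therefore, $qe^{-\lambda z}$ tends to an entire function $q_\infty$ with $q_\infty(0)=1$ and $q_\infty(1)\ne0$. Under (H3), $v_j\to a_j$ and $q_\infty$ has order at most $3/2$. By (9), $\log q_\infty(x)+\frac23x^{3/2}=O(\log x)$ as $x\to+\infty$. Hadamard's theorem then gives $q_\infty=\mathrm{Ai}/\mathrm{Ai}(0)$.

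Fix a large integer $L$. A *trial function* is
$$g(z)=\frac{q(z)e^{-\lambda z}S(z)}{\prod_{j\le J}(z-v_j)},\qquad\deg S\le J-L,\tag{10}$$
where $J$ and the polynomial $S$ do not depend on $k$. It converges locally uniformly, and $|g|e^{-\tilde\phi}=O(\langle z\rangle^{C-L})$. For large $L$ it lies in $\mathcal H$ and $|g|^2e^{-2\tilde\phi}\theta=O(\langle x\rangle^{-2})$. Since $\theta\ge c$ on $[v_1-c,v_1]$, a nonzero trial function has a fixed fraction of its norm there. This proves the second bound in (7).

*Step 3: upper bound.* Suppose first that $f\in\mathcal H$ vanishes to order $L$ at $z=1$, and put $F=f/(z-1)^L$. The function $|F|e^{-\tilde\phi}$ vanishes at infinity and is log-subharmonic off $\operatorname{supp}\sigma$. It therefore attains its maximum $M$ at some $x\in\operatorname{supp}\sigma$.

By (8), $|F|\le C|F(x)|$ on a disc of radius $\langle x\rangle^{-C}$ about $x$. By Cauchy's estimate, $|F|\ge|F(x)|/2$ on a disc of comparable radius. Now (H2) gives
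$$\|f\|^2\ge cM^2\langle x\rangle^{2L-C}\ge cM^2,$$
because the exponent $C$ does not depend on $L$.

For general $f$, let $|f|_*$ be the norm of the vector of its first $L$ Taylor coefficients at $1$. Subtracting a trial function with $J=2L$ and the same coefficients, we find
$$|f|e^{-\tilde\phi}\le C(\|f\|+|f|_*)\langle z\rangle^L.$$
A sequence with $|f|_*=1$ and $\|f\|\to0$ would thus have a nonzero entire limit vanishing on an interval. Hence $|f|_*\le C\|f\|$, and
$$|f(z)|\le C\|f\|\langle z\rangle^Le^{\tilde\phi(z)}.\tag{11}$$
This proves the first bound in (7).

*Step 4: the limit.* Assume (H3). The transform with kernel $\mathrm{Ai}(x+t)$ is a unitary involution of $L^2(\mathbb R)$. By (3), $K_{\rm Ai}$ projects onto the space $\mathcal A$ of functions whose transform vanishes for $t<0$.

Let $f$ be a limit of a sequence bounded in $\mathcal H$. Then $f\in L^2(\mathbb R)$, and $|f|\le C\langle z\rangle^L\exp(-\frac23\operatorname{Re}z^{3/2})$ by (11). We claim that $f\in\mathcal A$.

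Write $\mathrm{Ai}=A_++A_-$ with $A_\pm(z)=e^{\pm i\pi/3}\mathrm{Ai}(e^{\mp2\pi i/3}z)$. For $t\le0$ and $\pm\operatorname{Im}z\ge0$ we have $|A_\pm(z+t)|\le C\exp(\frac23\operatorname{Re}z^{3/2})$. For $\chi\in C_c^\infty(-\infty,0)$ put $A_\pm^\chi(z)=\int\chi(t)A_\pm(z+t)\,dt$. The Airy equation gives $zA_\pm^\chi=A_\pm^{\chi''-t\chi}$. So $fA_\pm^\chi$ decays faster than any power in its half-plane, and its integral over $\mathbb R$ vanishes. This proves the claim.

The functions $\mathrm{Ai}(z)/(z-a_j)$ form an orthonormal basis of $\mathcal A$, being the transforms of the Dirichlet eigenfunctions of $-\partial_t^2+t$ on $t>0$. The limits of (10) are the finite combinations whose coefficients satisfy $\sum c_ja_j^l=0$ for $0\le l\le L-2$. A sequence orthogonal to all of these is a polynomial in $a_j$, and so lies in $\ell^2$ only if it is zero. Thus the limits of trial functions are dense in $\mathcal A$.

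Now take the reproducing kernel of $\mathcal H$ at a real point $y$. It is bounded in $\mathcal H$ by (11), so it has a subsequential limit $f\in\mathcal A$. After multiplication by $e^{-\tilde\phi}\sqrt\theta$, it converges weakly in $L^2$, while trial functions converge strongly. Hence $\int fg\,dx=g(y)$ for a dense set of $g\in\mathcal A$, and $f=K_{\rm Ai}(\cdot,y)$. Local uniformity in both variables follows from (11). Convergence of the integrals follows from (7) and (H2). ∎

The next lemma supplies the obstruction.

**Lemma 5.** *Suppose a sequence of ensembles obeys the Airy law with parameters $E,\Delta$. Along a subsequence there is a discrete set $Z$ with the following property. For each $R$, the function $V(E+\Delta s)$ differs by $o(1)$ from a function concave on $[-R,R]$, uniformly on compact subsets of $[-R,R]\setminus Z$. If $V$ is even, $E>0$ and $\Delta/E\to0$, the same holds with concavity in $\log\varepsilon$.*

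*Proof.* Use the variable $s$. If $K_N(s,s')=0$, then $P_N$ has a zero in the closed interval between $s$ and $s'$. This follows from the Christoffel–Darboux formula, since $P_{N-1}/P_N$ is strictly monotone between its poles. As $K_{\rm Ai}$ changes sign, $P_N$ has a zero that converges along a subsequence to some $y$.

By the same formula, a constant multiple of $\psi_N$ tends locally uniformly to $B(s)=(s-y)K_{\rm Ai}(s,y)$. This entire function has order $3/2$. Its zeros are real and simple, because they form the spectrum of a self-adjoint Airy problem on the half-line. Call this set $Z$.

Each point of $Z$ attracts a zero of $P_N$, and no other point does. It attracts only one, because $K_N$ vanishes at pairs of distinct zeros while $K_{\rm Ai}(s,s)>0$.

Write $V=\log|P_N|-\log|\psi_N|$ and fix $R'>R$ with $\pm R'\notin Z$. The zeros of $P_N$ outside $[-R',R']$ contribute a concave function. Up to a constant, the rest tends to
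$$\sum_{\zeta\in Z,\,|\zeta|<R'}\log|s-\zeta|-\log|B(s)|.$$
The second derivative of this expression is $\sum_{|\zeta|>R'}(s-\zeta)^{-2}$, which tends to zero as $R'\to\infty$. A diagonal argument finishes the first claim.

For even $V$, pair the zeros $\pm x_j$. Each $\log|\varepsilon^2-x_j^2|$ is concave in $\log\varepsilon$ away from its singularity. The mirror images of the finitely many nearby zeros contribute a constant plus $o(1)$. ∎

## III. Monotone confinement potential

### A. A local criterion

Put $D=D_N$ and $Y=D^2/y^2-1$. Define $\eta=\eta_N$ by
$$\eta^{3/2}\int_{y<D}\frac{\sqrt Y}{\eta+Y}\,dU(y)=\pi.\tag{12}$$
The left side increases from $0$ to $\infty$ with $\eta$. It is at most $\eta U(D)/2$, so
$$\eta\,U(D)\ge2\pi.\tag{13}$$
For $\varepsilon>0$ introduce the variable $z<1/\eta$ by $\varepsilon=D(1-\eta z)^{-1/2}$. Near the edge, $\varepsilon\approx D+\delta z$ with $\delta=D\eta/2$. Let $m$ be the image of $\frac\eta2\,dU$ in this variable. Then Eq. (12) reads
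$$\int_{v<0}\frac{\sqrt{|v|}}{1+|v|}\,dm(v)=\frac\pi2.\tag{14}$$

**Proposition 6.** *Take any sequence of monotone potentials and sizes with $\eta\to0$. It obeys the Airy law if and only if*
$$m([-R,R])\to0\quad\text{for every }R.\tag{15}$$
*In that case one can take $E=D$ and $\Delta=\delta$.*

*Proof.* Let $g_r$ be the Green function of the complement of $[-r,r]$ with pole at infinity. Then $V=\int_0^\infty g_r\,d\mathsf N(r)$ on $\mathbb R$. Put
$$\Phi=\int_0^Dg_r\,d\mathsf N(r),\qquad W=V-\Phi,$$
so that $W=0$ on $[-D,D]$. Up to a constant, $\Phi$ is the logarithmic potential of an even mixture of arcsine laws with total mass $N$. Let $\sigma$ be the image of its positive half in the variable $z$. With $\Lambda(x,v)=\log\left|\frac{\sqrt x+\sqrt v}{\sqrt x-\sqrt v}\right|$, we have
$$(1-\eta z)\frac{d\sigma}{dz}=\frac1{\pi^2}\int_{v<0}\Lambda(|z|,|v|)\,dm(v),\qquad z<0,\tag{16a}$$
$$(1-\eta z)\frac{dW}{dz}=\frac2\pi\int_{v<0}\arctan\sqrt{z/|v|}\;dm(v)+m([0,z)),\qquad z>0.\tag{16b}$$
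These identities, and the formula for $V$, are linear in $dU$. For a unit mass at $y$ one has $d\mathsf N=2y\,dr/(\pi r\sqrt{r^2-y^2})$ on $r>y$, and they become elementary integrals in the variable $r^{-2}$.

Next, $\Phi=\phi(z)-\frac N2\log|1-\eta z|+\text{const}$. Continuity of $\Phi$ at $\varepsilon=0$ gives the behavior of $\phi$ at infinity required in Section II.

Split the polynomials of degree less than $N$ by parity. The class with top degree $l\in\{N-1,N-2\}$ consists of the functions $(1-\eta z)^{-l/2}Q(z)$ with $\deg Q\le l/2$. So on $\varepsilon>0$, after the change of variable, $K_N$ is the average of two kernels $\mathcal K$ with
$$\theta=(1-\eta z)^{\mp1/2}e^{-2W}\mathbf 1_{z<1/\eta}.$$

We check (H1) and (H2). Treating $v<x/2$, $v>2x$ and the intermediate range separately gives
$$\Lambda(x,v)\le C\frac{\sqrt v}{1+v}(1+x)\left(x^{-1/2}+|x-v|^{-1/2}\right).$$
Also $\Lambda(x,v)\ge2x^{-1/2}\sqrt v/(1+v)$ for $x\ge1$. By (14) and (16a), $\sigma(I)\le CR|I|^{1/2}$ for $I\subset[-R,0]$ and $R\ge1$, and $\sigma([-R,0])\ge c\sqrt R$ for $2\le R\le1/\eta$. This gives (H1).

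For $z\ge1$ we have $\arctan\sqrt{z/|v|}\ge\sqrt{|v|}/(1+|v|)$, so the right side of (16b) is at least $1$. Hence $\theta\le Ce^{-z}$ for $z>0$, and (H2) follows.

Suppose (15) holds. Then the mass in (14) escapes to $-\infty$. In (16) we may replace $\Lambda$ by $2\sqrt{|z/v|}$ and the arctangent by $\sqrt{z/|v|}$. This gives (H3), and Proposition 4 gives the Airy law.

Conversely, suppose the Airy law holds with some $E,\Delta$. We first show that
$$E=D+O(\delta),\qquad\Delta\asymp\delta.\tag{17}$$
By (7), the mean number of eigenvalues above $D-C\delta$ is at least $c$. So $D-C\delta\le E+R_0\Delta$ for some fixed $R_0$. The mean number above $E+(R_0+1)\Delta$ is bounded below, so the upper bound in (7) gives $E+(R_0+1)\Delta\le D+C'\delta$. Thus $\Delta=O(\delta)$ and $E=D+O(\delta)$. Finally, $K_N(E,E)\le C/\delta$ by (7), whence $\Delta\ge c\delta$.

The potential is convex in $\log\varepsilon$. By Lemma 5 it is also within $o(1)$ of a concave function on each window, away from $Z$. Its second differences at points outside $Z$ therefore tend to zero. With convexity and (17), this gives (15). ∎

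### B. Counting the exceptional sizes

*Proof of Theorem 1.* Proposition 6 applies to arbitrary sequences of potentials. Hence there is $R=R(\gamma)\ge4$, independent of $V$, such that a size is $\gamma$-regular whenever $\eta\le R^{-2}$ and $m([-R,R])\le1/R$. Constants below may depend on $R$.

Regard $\mathsf N$ and $dU$ as a function and a measure in the variable $u=\log\varepsilon$. Put $u_n=\log D_n$ and $U_*=U(D_N)$. An exceptional size $n$ has either $\eta_n>R^{-2}$, or
$$\eta_n\le R^{-2},\qquad dU(I_n)\ge\frac2{R\eta_n},\qquad I_n=[u_n-R\eta_n,u_n+R\eta_n].\tag{18}$$

We need two consequences of Eq. (12). For $0<h\le1$, Eq. (5) gives
$$\mathsf N(u_n)-\mathsf N(u_n-h)\le Ch\int_{y<D_n}\frac{\sqrt Y}{h+Y}\,dU.\tag{19}$$
If $\eta_n\ge h/2$, the right side is at most $Ch^{-1/2}$. Applying this to the last size concerned, we obtain:

(∗) An interval of length $h\le1$ contains at most $Ch^{-1/2}$ points $u_n$ with $\eta_n\ge h/2$.

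Next, for an integer $j$, let $N_j$ and $U_j$ be the masses that $d\mathsf N$ and $dU$ give to $[j-1,j+2)\cap(-\infty,u_N)$. Let $n\le N$, $u_n\in[j,j+1)$ and $\eta_n\le1$. On $[j-1,u_n-\eta_n]$ we have $2\eta_n\le Y\le e^4$. The Cauchy–Schwarz inequality on this interval, with Eqs. (12) and (5), gives
$$dU([j-1,u_n-\eta_n])^2\le\int\frac{\sqrt Y\,dU}{\eta_n+Y}\int2\sqrt Y\,dU\le C\eta_n^{-3/2}N_j.\tag{20}$$

By (∗), at most $C\ell_N$ sizes have $\eta_n>R^{-2}$. Group the sizes satisfying (18) by the dyadic number $h$ with $h/2<\eta_n\le h$.

Consider first those with $u_N\in I_n$. There are at most $Ch^{-1/2}$ in each group, and $h\ge2\pi/U_*$ by (13). Their total is at most $\min(N,CU_*^{1/2})\le C(NU_*)^{1/3}$.

For the others, fix $j$ and consider the members of one group with $u_n\in[j,j+1)$. If there are any, then $h\ge c/U_j$ by (18). Let $n'$ be the last of them. By (∗), at most $Ch^{-1/2}$ have $u_n\ge u_{n'}-(R+1)h$. For the rest, $I_n\subset[j-1,u_{n'}-\eta_{n'}]$. By (20), this interval has $dU$-mass
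$$M\le\min(U_j,\;Ch^{-3/4}N_j^{1/2}).$$
Choose a maximal family of these $u_n$ with mutual distances greater than $2Rh$. Their windows are disjoint, so by (18) the family has at most $ChM$ members. By (∗), the rest of the group therefore contains at most $Ch^{1/2}M$ sizes.

Summing over dyadic $h$ gives at most
$$C\sum_h\min(h^{1/2}U_j,\,h^{-1/4}N_j^{1/2})+CU_j^{1/2}\le C(N_jU_j)^{1/3}+CU_j^{1/2}$$
sizes in $[j,j+1)$. Their number is also at most $N_j+1$, hence at most $1+C(N_jU_j)^{1/3}$. Altogether,
$$\mathcal E_\gamma(N)\le C\Big[\ell_N+(NU_*)^{1/3}+\sum_j(N_jU_j)^{1/3}\Big],\tag{21}$$
where the sum has at most $\ell_N+1$ terms.

Since $\sum N_j\le3N$ and $\sum U_j\le3U_*$, Hölder's inequality bounds the sum by $C(NU_*\ell_N)^{1/3}$. Also $U_*\ge N$ by Eq. (5). This absorbs the term $\ell_N$ when $\ell_N\le N$, and otherwise (6) is trivial.

If $V$ is convex, then $U(D)/D$ and $\mathsf N(D)/D$ are nondecreasing in $D$. Hence $\ell_N\le1+\log N$ and $N_jU_j\le Ce^{2(j-u_N)}NU_*$. The right side of (21) is then at most $C(NU_*)^{1/3}$. ∎

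### C. Consequences and sharpness

For convex $V$ we have $\eta_N\to0$. Indeed, the left side of (19) with $h=1$ is at least $(1-1/e)n$. The right side is bounded along any sequence on which $\eta_n$ is bounded below.

*Proof of Theorem 2(a).* Equation (5) gives $N\ge\frac23U(D_N/2)$, so $U(D_N)=O(N)$. If $V/\log^2\varepsilon\to\infty$, then $U/\log\varepsilon\to\infty$, so $\ell_N=o(N)$. Theorem 1 gives $\mathcal E_\gamma(N)=o(N)$ for every $\gamma$. Letting $\gamma$ decrease slowly produces a set of density one. For convex $V$, Theorem 1 gives $O(N^{2/3})$.

For sharpness take
$$V(\varepsilon)=\varepsilon^2+\sum_{j\ge1}j^{1/2}(|\varepsilon|-j^{3/2})_+ .$$
Then $V'\asymp\varepsilon$. The measure $dU$ has a density comparable to $\varepsilon$, together with atoms of mass $j^2$ at $j^{3/2}$. Consider the sizes with $j^{3/2}-j^{-1/2}\le D_n\le j^{3/2}$. They satisfy $n\asymp j^3$. Since $d\mathsf N\ge2D\,dD$, there are at least $cj$ of them for large $j$.

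For these sizes the atoms contribute at most $Cj^2\sum_{i<j}\sqrt{j/(j-i)}\le Cj^3$ to the integral in (12). The density contributes an amount comparable to $j^3$. Hence $\eta\asymp j^{-2}$ and $\delta\asymp j^{-1/2}$, so $m$ has an atom of mass at least $c$ at bounded $z$.

By Proposition 6, no sequence of these sizes tending to infinity obeys the Airy law. For some $\gamma$, all but finitely many are therefore exceptional. Summing over $j$ gives $\mathcal E_\gamma(N)\ge cN^{2/3}$.

*Proof of Theorem 2(b).* Suppose $U(D_N)\ge cN^2$ for all large $N$. The inequality $2N\ge\frac2\pi U(D_N)\arccos(D_N/D_{2N})$ then gives $D_{2N}/D_N=1+O(N^{-2})$. So $D_N$ is bounded, which is impossible. Thus $\liminf U(D_N)/N^2=0$, and Theorem 1 gives upper density one. It gives density one when $U(D_N)=o(N^2)$.

Conversely, suppose the Airy law holds along a set of density one. Choose sizes $n\in[N,2N]$ from this set. They satisfy (15). By (13), for each fixed $R$ the set $Y\ge R\eta$ eventually carries at least half of the mass $U(D_n)$. Then Eq. (5) gives $n\ge c\sqrt{R\eta}\,U(D_n)$, and (13) gives $n^2\ge cR\,U(D_n)$, with $c$ independent of $R$. Hence $U(D_N)\le U(D_n)=o(N^2)$.

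*Proof of Theorem 2(c).* If a region where $Y\asymp h$ has $dU$-mass $M$, then Eq. (12) gives $hM(\eta/h)^{3/2}\le C(1+\eta/h)$. Therefore
$$\eta\le Ch(hM)^{-2/3}\quad\text{when }hM\text{ is large}.\tag{22}$$
Below, functions are evaluated at $u_N$ unless a range is specified.

Under the first hypothesis, fix a large $A$ and put $h=A\upsilon^{-1/2}$. Then $\upsilon(u)\sim\upsilon(u_N)$ for $|u-u_N|\le h$. So $hM\asymp A^2$, and (22) gives $\eta\sqrt\upsilon\le CA^{-1/3}$. Hence $\eta^2\upsilon\to0$, and $m([-R,R])\le CR\eta^2\upsilon\to0$.

Under the second hypothesis, put $h=V/U\le1$. As functions of $u$, $|h'|\le C$ and $(\log U)'\le C/h$. So for small $c$, the density of $dU$ is at most $CU/h$ on $|u-u_N|\le ch$. By convexity in $u$, the mass below $u_N-2h$ is at most $U/2$. Thus $[u_N-2h,u_N-ch]$ has mass at least $U/4$. Now (22) gives $\eta\le ChV^{-2/3}$, and
$$m([-R,R])\le CR\eta^2U/h\le CRV^{-1/3}\to0.$$
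In both cases $\eta\to0$ and Proposition 6 applies.

Finally, suppose $U(e\varepsilon)-U(\varepsilon)\le C$. Then $\mathsf N$ has bounded increments on unit intervals of $u$ as well. Since $g_r(\zeta)\le g_r(|\zeta|)+C\min(|\zeta|/r,r/|\zeta|)$, we get $\Phi(\zeta)\le V(|\zeta|)+C$ on $\mathbb C$.

For $\deg P<N$ put $M=\max_{\mathbb R}|\varepsilon P^2|e^{-2V}$. The maximum principle gives $|\zeta P(\zeta)^2|\le CMe^{2V(|\zeta|)}$. In the variable $\log\zeta$, on the unit disc about a maximizing point, $V(|\zeta|)$ is affine up to a bounded error. Cauchy's estimate, used as in Step 3 of Proposition 4, gives $M\le C\int|P|^2e^{-2V}d\varepsilon$.

Hence $|\varepsilon|K_N(\varepsilon,\varepsilon)\le C$. The Airy law would then force $|s+s_0|K_{\rm Ai}(s,s)\le C$ for some $s_0$ and all $s$. This is false as $s\to-\infty$. ∎

## IV. Non-monotone confinement potential

Let $\sigma_t$ be the measure of mass $t$ minimizing
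$$-\iint\log|x-y|\,d\sigma\,d\sigma+2\int V\,d\sigma.$$
We use the following standard facts [13, Ch. I]. The measure $\sigma_t$ has compact support and no atoms. For a suitable constant, $\Phi_t=\int\log|\cdot-y|\,d\sigma_t(y)+\text{const}$ is continuous, and $W_t=V-\Phi_t$ is nonnegative on $\mathbb R$ and vanishes on the support. Put $b(t)=\max\operatorname{supp}\sigma_t$.

Call $V$ *normalized* if $\operatorname{supp}\sigma_2\subset[-1,1]$ and the $p$-variation of $V'$ on $[-2,2]$ is at most $A$. Here $A$ and $p<2$ are fixed, and all estimates will be uniform over normalized potentials.

For $t<s\le2$, the function $\Phi_s-\Phi_t$ is nonnegative on $\operatorname{supp}\sigma_s$, superharmonic off it, and equal to $(s-t)\log|z|+O(1)$ at infinity. It therefore dominates $s-t$ times the Green function of any interval containing $\operatorname{supp}\sigma_s$. So the convex hulls of the supports increase with the mass, and
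$$W_t(x)\ge(s-t)\operatorname{arccosh}(1+x-b(s)),\qquad x\ge b(s).\tag{23}$$

**Lemma 7.** *Let $t\le1$ and $b=b(t)$. Suppose $|V'(y)-V'(b)|\le M|y-b|^\alpha$ on $[-2,2]$, with $0<\alpha<1$. Put*
$$\Gamma(r)=V'(b)-\int\frac{d\sigma_t(y)}{b+r-y}.$$
*For $0\le\beta<\min(\alpha,\frac12)$ and $0<r\le1$, we have $W_t(b+r)\le Cr^{1+\beta}$. If $\alpha>\frac12$, there is $\kappa\in[0,C]$ such that $\Gamma(r)\le C\sqrt r$ and $\Gamma(r)/\sqrt r\to\kappa$ as $r\to0$. The constants and the rate depend only on $A,M,\alpha,\beta$.*

*Proof.* The function $V'$ has only countably many discontinuities. So we may differentiate the energy along $y\mapsto y+\tau f(y)$, which gives
$$\iint\frac{f(x)-f(y)}{x-y}\,d\sigma_t\,d\sigma_t=2\int V'f\,d\sigma_t.$$
Taking $f=1$ shows that $|V'|\le A$ on $[-2,2]$; this holds for every normalized potential. Taking $f=(b+r-y)^{-1}$ and differentiating in $r$ gives
$$\Gamma\Gamma'=\int\frac{V'(b)-V'(y)}{(b+r-y)^2}\,d\sigma_t(y),\qquad\Gamma'=\int\frac{d\sigma_t(y)}{(b+r-y)^2}.\tag{24}$$
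Thus $\Gamma(r)$ is a weighted mean of $V'(b)-V'(y)$, and $|\Gamma|\le A$.

We claim that $\Gamma(0+)=0$. If $\Gamma'(0+)=\infty$, the weights concentrate at $b$ and the claim follows. Otherwise use
$$\int_{-r}^r\big|\log|1+s/x|-s/x\big|\,ds\le Cr^3/x^2$$
with $x=b-y$. It gives $\int_{-r}^r|W_t(b+s)-s\Gamma(0+)|\,ds=o(r^2)$. Since $W_t\ge0$ on both sides of $b$, the claim follows again.

Consequently
$$\Gamma(r)=\int\frac{r\,d\sigma_t(y)}{(b-y)(b+r-y)}\ge\frac{\sigma_t([b-r,b])}{2r}.\tag{25}$$
Suppose $\Gamma\le Cr^\beta$ and $\alpha+\beta<1$. Then (24) and (25) give $(\Gamma^2)'\le Cr^{\alpha+\beta-1}$, so $\Gamma\le Cr^{(\alpha+\beta)/2}$. Start from $\beta=0$ and iterate, with $\alpha$ replaced by $\min(\alpha,\frac12)$. This reaches every $\beta<\min(\alpha,\frac12)$. The bound on $W_t$ follows from
$$W_t(b+r)=\int_0^r[\Gamma(s)+V'(b+s)-V'(b)]\,ds.\tag{26}$$

If $\alpha>\frac12$, choose $\beta<\frac12$ with $\alpha+\beta>1$. The first integral in (24) then converges absolutely at $r=0$, and $(\Gamma^2)'=\kappa^2+O(r^{\alpha+\beta-1})$. ∎

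It is not enough that the hypothesis of Lemma 7 holds at almost every point $b$, because the edge could spend a positive amount of time in a null set. The next lemma excludes this.

**Lemma 8.** *There is $\alpha=\alpha(p)\in(\frac12,1)$ with the following property. For each $\gamma>0$ there is $M=M(\gamma,A,p)$ such that, for all $t\in(0,1]$ outside a set of measure $\gamma$,*
$$|V'(y)-V'(b(t))|\le M|y-b(t)|^\alpha\quad(|y|\le2),\tag{27a}$$
$$b(s)-b(t)\le M(s-t)\quad(t<s\le2).\tag{27b}$$

*Proof.* The function $b$ is monotone with values in $[-1,1]$. By the Hardy–Littlewood maximal inequality, (27b) fails on a set of measure at most $C/M$.

Let $\omega(x)$ be the $p$th power of the $p$-variation of $V'$ on $[-2,x]$, extended by constants outside $[-2,2]$. Then $\omega$ is nondecreasing, $0\le\omega\le A^p$, and $|V'(x)-V'(y)|^p\le|\omega(x)-\omega(y)|$. Call $\vartheta\in[0,1)$ *admissible* if for each $\gamma$ there is a uniform $M$ such that
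$$\omega(b(t)+r)-\omega(b(t)-r)\le Mr^\vartheta\quad\text{for all }r>0\tag{28}$$
outside a set of $t$ of measure $\gamma$. Zero is admissible.

Let $\vartheta\le p/2$ be admissible, and let $T$ be the set where (28) holds. For $t\in T$ and $\vartheta>0$, Lemma 7 gives $W_t(b+r)\le Cr^{1+\beta}$ for any $\beta<\vartheta/p$. For $\vartheta=0$ the same bound holds with $\beta=0$, since $|V'|\le A$ and $\Phi_t$ increases to the right of $b$.

Suppose $t<s$ lie in $T$ and $b(s)-b(t)\le r\le\frac12$. Taking $x=b(t)+2r$ in (23) gives
$$s-t\le Cr^{\vartheta'},\qquad\vartheta'=\tfrac12+\beta.$$
So the set of $t\in T$ with $b(t)$ in a given interval of length $r$ has measure at most $Cr^{\vartheta'}$. For $r>\frac12$ this is trivial.

By Vitali's covering lemma, the points at which (28) fails with exponent $\vartheta'$ and constant $M'$ are covered by intervals whose lengths satisfy $\sum r_i^{\vartheta'}\le CA^p/M'$. The corresponding $t\in T$ have measure at most $C/M'$. Hence $\vartheta'$ is admissible.

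The gain $\vartheta'-\vartheta$ can be made arbitrarily close to
$$\tfrac12-\vartheta(1-1/p)\ge1-p/2>0.$$
After finitely many steps we reach an admissible $\vartheta\in(p/2,1)$. Take $\alpha=\vartheta/p$. ∎

**Proposition 9.** *Take any sequence of normalized potentials $V$ and masses $t\le1$ satisfying (27) with fixed $M\ge1$ and $\alpha$. Let $N\to\infty$ through real values and let $n=tN+O(1)$. Then the $n\times n$ ensembles with potential $NV$ obey the Airy law, with $E=b(t)$ and $\Delta=(\kappa N)^{-2/3}$.*

*Proof.* Use (23) with $s=t+\min(r,1)/(2M)$. This gives
$$W_t(b+r)\ge cr^{3/2}\quad(0\le r\le1),\qquad W_t(b+r)\ge c\log(1+r)\quad(r\ge1).\tag{29}$$
By (26), $\kappa\ge c$.

Put $\varepsilon=b+\Delta z$, let $\sigma$ be the image of $N\sigma_t$, and take $\theta=e^{-2NW_t}$. The scaled kernel is then the kernel $\mathcal K$ of Section II. By Lemma 7 and (25), $\sigma([-R,0])\le CR^{3/2}$ for all $R>0$, and
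$$\varphi'(0)-\varphi'(z)=\int\frac{z\,d\sigma(v)}{|v|(z+|v|)}=N\Delta\,\Gamma(\Delta z)\to\sqrt z\qquad(z>0).$$
By uniqueness of Stieltjes transforms, $\sigma$ converges as required in (H3).

Put $\phi_0=\phi-\varphi'(0)\operatorname{Re}z$. The growth bound on $\sigma$ gives $\phi_0\le C|z|^{3/2}$ on $\mathbb C$. Since $\Gamma(0+)=0$,
$$NW_t=\tilde V-\phi_0,\qquad\tilde V(z)=N[V(b+\Delta z)-V(b)-\Delta zV'(b)].$$
By (27a), $|\tilde V'(z)|\le MN\Delta^{1+\alpha}|z|^\alpha=o(1)|z|^\alpha$ whenever $|b+\Delta z|\le2$.

Let $R\ge1$ and $x\in\operatorname{supp}\sigma\cap[-R,0]$. Then $\phi_0\le\tilde V$ on the real axis, with equality at $x$. It follows that
$$\phi_0(z)-\phi_0(x)\le CR^2\operatorname{Re}\sqrt{-i(z-x)}$$
on the boundary of the upper unit half-disc about $x$, and hence inside it. At $z=x+ih$ the left side equals $\frac12\int\log(1+h^2/(x-v)^2)\,d\sigma$. So $\sigma([x-h,x+h])\le CR^2h^{1/2}$ for $h\le1$, which completes (H1).

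Step 1 of Proposition 4 now applies to $\tilde\phi=\phi_0+o(1)\operatorname{Re}z$. It shows that $NW_t\to\frac23z_+^{3/2}$ locally uniformly. It also shows that $NW_t\le1$ within distance $\langle x\rangle^{-C}$ of any $x\in\operatorname{supp}\sigma$. Finally $\theta\le1$, and (29) bounds its moments. Thus (H2) and (H3) hold. ∎

*Proof of Theorem 3.* (a) For any $T>0$, the potential $V/T$ becomes normalized after a dilation. Apply Lemma 8 and Proposition 9 to it, with mass $t/T$, large parameter $NT/t$ and size $N$. Then let $\gamma\to0$ and $T\to\infty$.

(b) Put $V_N(x)=V(LN^{1/\mu}x)/N$. Then $V_N\le C$ on $[-1/L,1/L]$, with $C$ independent of $L$ and $N$. By the maximum principle, the corresponding $\Phi_2$ is at most $C+2\log(2L|x|)$ for $|x|\ge1$. For a large fixed $L$ this is less than $V_N(x)$. So all the $V_N$ are normalized with a common $A$.

By Lemma 8, at least $(1-\gamma)N$ of the sizes $n\le N$ have the form $\lceil tN\rceil$ with $t$ satisfying (27). By Proposition 9, all of them are $\gamma$-regular once $N$ is large. Since $\gamma$ is arbitrary, (b) follows.

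(c) Take
$$V(\varepsilon)=\varepsilon^2+\sum_{j\ge0}2^{-3j/2}\cos(2^j\varepsilon).$$
Its derivative is locally Hölder continuous of order $\frac12$, so it has locally finite $2$-variation. Suppose the Airy law holds with $\Delta\asymp N^{-2/3}$.

After subtracting its tangent at $s=0$, the function $NV(E+\Delta s)/t$ converges locally uniformly along a subsequence. By Lemma 5, the limit $F$ is concave. We may also assume that the rescaled frequencies and phases converge. Then, as a distribution,
$$F''=-c\sum_{j\in\mathbb Z}\xi_j^{1/2}\cos(\xi_js+\tau_j),\qquad\xi_j=2^j\xi_0.$$
For $\chi\in C_c^\infty$ with $\int\chi=1$, the Fourier transform of $\chi F''$ at $\xi_j$ has modulus $\frac c2\xi_j^{1/2}+O(1)$. This is unbounded, whereas concavity makes $\chi F''$ a finite measure. ∎

## V. Concluding remarks

The suggestion of Ref. [1] is false if it is required for every size, even for convex potentials of quadratic growth. For even convex potentials it is true for almost all sizes exactly when $D_NV'(D_N)=o(N^2)$. For $V=\varepsilon^4/2$ and $V=\varepsilon^6/12$, Eq. (12) gives $\delta\sim(18D_N^5)^{-1/3}$ and $\delta\sim(128/225)^{1/3}D_N^{-3}$, which are the scales found in [1].

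All results here concern unitary symmetry. Lemmas 7 and 8 and the count in Section III B involve only the equilibrium problem, so they may also be useful for other $\beta$, for instance together with the loop-equation characterization in [20]. We have not obtained a sharp count for non-even or non-monotone potentials. Theorem 3(c) excludes only the scale $N^{-2/3}$, and leaves open an Airy limit on another scale at $p=2$.
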